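# Minimal broadcast dimension for scale-free linear time-invariant distributed observers, with application to target state estimation from bearings

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how many real signals each agent must broadcast if a distributed observer is to work without being tuned to its network. The plant is linear, time-invariant and in continuous time, and the sensors and the graph are fixed. Each agent runs a diffusively coupled linear time-invariant system of any finite order, designed from the plant model and its own sensor. We prove that one such design can converge on all connected undirected networks with jointly detectable sensors if and only if the plant has no eigenvalue with positive real part and the number of signals is at least $\max_\lambda\sum_k\lceil m_k(\lambda)/2\rceil$. Here $m_k(\lambda)$ are the Jordan block sizes at the imaginary eigenvalue $\lambda$. For strongly connected directed networks the threshold is $\max_\lambda\sum_k m_k(\lambda)$. A chain of $M$ integrators in $\mathbb R^K$ thus needs exactly $K\lceil M/2\rceil$ and $KM$ signals, respectively. An explicit observer attains these numbers and applies to constant or slowly varying bearings. Finally, suppose that only $d<M/2$ vectors in $\mathbb R^K$ are broadcast, with $d\ge1$ and a fixed, sufficiently large bandwidth, and that convergence is required on undirected networks down to an excitation level $\sigma$. We show that the best tracking gain on well-excited networks is then of order $\sigma^{d-M/2}$.

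## 1 Introduction

A camera gives the direction to a target but not its range, so a team that tracks a target from bearings has to share information. Jacinto et al. (2026) showed that very little needs to be shared. For a target modelled by $M$ integrators, their fixed-gain observer broadcasts only the position estimate, whatever the value of $M$. Their guarantee requires the spread of the bearings and the connectivity of the graph to exceed thresholds set by the gains. Are such thresholds the cost of the short message? If so, how long must the message be to remove them?

For a given network, distributed estimation of linear time-invariant (LTI) plants is well understood (Park and Martins 2017, Wang and Morse 2018, Mitra and Sundaram 2018). Scalar messages can suffice when the weights are designed for that network (Alexandru et al. 2018). Recent designs based on the Jordan form also use the network, through the spectra of Laplacian submatrices (Fattore et al. 2026). Kim et al. (2020) avoid global information by using adaptive gains and exchanging full state estimates.

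Fixed designs that work on every graph are called scale-free, and have mostly been studied for synchronization. Output exchange suffices for neutrally stable systems (Tuna 2009). Exchanging a vector as long as the state handles every spectrum in the closed left half-plane (Scardovi and Sepulchre 2009, Liu et al. 2020). On the negative side, Tegling et al. (2023), extending earlier observations on vehicle strings, proved that conventional consensus of order three or more loses stability as the algebraic connectivity vanishes. On directed rings this already happens at order two. That protocol couples the agents through one linear combination of their states. Serial consensus (Hansson and Tegling 2023) restores stability by factoring the closed loop into $M$ first-order consensus systems, which requires additional communication. We know of no earlier result that gives the minimum message dimension between these extremes.

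The main contribution of this work is that minimum, for every LTI plant and with arbitrary local sensors (Theorem 2). For an integrator chain, half of the state is necessary and sufficient on undirected networks, up to rounding, and all of it on directed networks. The lower bound allows local dynamics of any finite order. Apart from the rounding, it holds on unweighted graphs of degree four, even if each agent knows the network within any fixed number of hops (Theorem 1). For target tracking we give an extension of the observer of Jacinto et al. that attains the minimum (Theorem 3), and the sharp order of the accuracy lost by broadcasting less (Theorem 4).

The lower bounds count continuous-time real signals exchanged by LTI observers. They do not cover adaptive gains, time multiplexing or designs that use agent identifiers.

Sections 2 and 3 give the background and the problem. Section 4 proves the general result, Section 5 treats target tracking, and Section 6 works through an example. Section 7 concludes.

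## 2 Notation and theoretical background

The open right half-plane is $\mathbb C_+$, and $\operatorname{He}X=(X+X^*)/2$. A *filter* is a real proper rational matrix whose poles have negative real parts. Any finite, conjugate-symmetric set of Taylor coefficients at imaginary points can be matched by a filter: apply Hermite interpolation to the numerator, with a high power of $s+1$ as denominator.

Write $\partial=d/dt$. If $Z$ is holomorphic at $\lambda$ and $v$ is a vector polynomial, set
$$Z(\partial)\big(e^{\lambda t}v\big)=e^{\lambda t}\sum_{k\ge0}\frac{Z^{(k)}(\lambda)}{k!}\,\partial^kv .$$
For a filter, this is the steady-state response. The letters $c,c'$ denote positive constants that may change between occurrences.

### 2.1 Two auxiliary lemmas

The first lemma is a version of Hopf's boundary lemma for eigenvalues. For $\kappa\in\{1,2\}$, let $\Sigma_\kappa=\{z\ne0:|\arg z|<\kappa\pi/2\}$.

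**Lemma 1.** *Let $X(s)$ be a holomorphic square matrix on $\mathbb C_+$ with spectrum in $\Sigma_\kappa$. Suppose that $\|X(s)-I\|\le1/2$ for $|s|\ge\omega$. Then, for $s\in\mathbb C_+$ with $|s|\le\omega$, every eigenvalue $z$ of $X(s)$ satisfies $|z|\ge(\operatorname{Re}s/(2\omega))^\kappa$.*

**Lemma 2.** *Let $\mathcal S$ be a finite-dimensional space of vector polynomials, closed under $\partial$. Every linear map from $\mathcal S$ to vector polynomials that commutes with $\partial$ equals $P(\partial)$ for some polynomial matrix $P$.*

**PROOF.** See Appendix A for both lemmas.

### 2.2 Graph theory

A graph on $N$ agents has weights $a_{ij}\ge0$, where $a_{ij}>0$ means that $i$ hears $j$. Its Laplacian acts by $(Lv)_i=\sum_ja_{ij}(v_i-v_j)$. The graph is undirected if $a_{ij}=a_{ji}$. The next result is standard (Bullo 2022).

**Lemma 3.** *A strongly connected graph has a positive vector $\pi$ with $\pi^\top L=0$. For all complex vectors $v_1,\dots,v_N$,*
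$$\operatorname{Re}\sum_{i,j}\pi_ia_{ij}v_i^*(v_i-v_j)=\tfrac12\sum_{i,j}\pi_ia_{ij}\|v_i-v_j\|^2 .$$
*If the graph is undirected, one may take $\pi=\mathbf 1$, and the sum on the left is then real.*

## 3 System model and problem formulation

Consider a real plant observed by $N$ agents,
$$\dot x=Ax,\qquad y_i=C_ix,\qquad x\in\mathbb R^n. \tag{1}$$
An agent with $C_i=0$ is called *blind*. A *network* is a strongly connected graph together with sensors that are jointly detectable, meaning that $(A,\operatorname{col}(C_1,\dots,C_N))$ is detectable.

**Definition 1.** A *design with $r$ channels* assigns to each sensor a real finite-dimensional system
$$\dot\xi_i=F\xi_i+Gy_i+B\sum_ja_{ij}(w_j-w_i),\qquad w_i=H\xi_i+H'y_i,\qquad \hat x_i=E\xi_i+E'y_i, \tag{2}$$
where $w_i\in\mathbb R^r$ is the broadcast message. The matrices and the dimension of $\xi_i$ depend only on $A$ and $C_i$.

**Definition 2.** A design *converges* on a network if the interconnection of the systems (2) has a Hurwitz state matrix and $\hat x_i-x\to0$ for all $i$ and all initial conditions. It is *scale-free* on a class of networks if it converges on each of them.

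Throughout, $\kappa=2$ refers to the class of undirected networks and $\kappa=1$ to the class of all directed networks. The problem is to find the least $r$ that admits a scale-free design.

Let $\Lambda$ be the set of eigenvalues of $A$ on the imaginary axis. Let $m_1(\lambda),\dots,m_{g(\lambda)}(\lambda)$ be the sizes of the complex Jordan blocks at $\lambda$. Define
$$r_\kappa(A)=\max_{\lambda\in\Lambda}\ \sum_{k=1}^{g(\lambda)}\left\lceil\frac{m_k(\lambda)}{\kappa}\right\rceil ,$$
with $r_\kappa(A)=0$ if $\Lambda$ is empty.

On the generalized eigenspace $\mathcal X_\lambda$ we use Jordan coordinates $x_{k,l}$, so that
$$(\partial-\lambda)x_{k,l}=x_{k,l+1},\qquad x_{k,l}=0\ \text{ for } l>m_k .$$
All choices at $\bar\lambda$ are the conjugates of those at $\lambda$, and all choices at $\lambda=0$ are real.

## 4 Scale-free distributed observer design

This section constructs an observer with $r_\kappa(A)$ channels, gives two obstructions to using fewer, and then proves the main theorem.

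### 4.1 Distributed observer design

Assume that $A$ has no eigenvalue in $\mathbb C_+$ and that $\Lambda\ne\emptyset$. Set $r=r_\kappa(A)$ and $\nu=3n$. Two functions *agree at $\lambda$* if they differ by $O((s-\lambda)^\nu)$. Define
$$q(s)=\Big(1+\sum_{\lambda\in\Lambda}\frac1{s-\lambda}\Big)^{-1},\qquad \mathcal H=\{\operatorname{Re}s\ge0\}\setminus\Lambda .$$
On $\mathcal H$ we have
$$\operatorname{Re}(1/q)\ge1,\qquad |q|\le1,\qquad \operatorname{Re}q\ge|q|^2>0. \tag{3}$$
Thus $q$ is a filter, $q(\infty)=1$, and $q(s)=(s-\lambda)+O((s-\lambda)^2)$ at each $\lambda\in\Lambda$.

**The message.** For each $\lambda$, list the coordinates $x_{k,1+\kappa\ell}$ with $1+\kappa\ell\le m_k$, in order of increasing *level* $\ell\ge0$. Pad the list to length $r$ with zeros, which are assigned to the highest level. Let $\Omega$ be the real $r\times n$ matrix that produces this list on each $\mathcal X_\lambda$ and vanishes on the stable subspace. Different eigenvalues therefore share the same channels. The pair $(A,\Omega)$ is detectable, because level $0$ contains every $x_{k,1}$.

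On $\mathcal X_\lambda$ we have $\Omega(A-\lambda I)^\kappa=S_\lambda\Omega$, where $S_\lambda$ maps level $\ell+1$ to level $\ell$. Choose a strictly upper triangular filter $W$ that agrees with $-(q/(s-\lambda))^\kappa S_\lambda$ at each $\lambda$. Along every plant trajectory,
$$(q^\kappa I+W)(\partial)\,\Omega x=0. \tag{4}$$
Now put $\Delta=\operatorname{diag}(\tau^{-1},\dots,\tau^{-r})$ for a small $\tau>0$, and replace $(\Omega,S_\lambda,W)$ by $(\Delta\Omega,\Delta S_\lambda\Delta^{-1},\Delta W\Delta^{-1})$. The preceding relations still hold.

**The sensor term.** Fix a sensor $C$ and $\lambda\in\Lambda$. Let $\mathcal U_\lambda$ be the intersection of $\mathcal X_\lambda$ with the unobservable subspace of $(A,C)$. The space of polynomials
$$\mathcal W=\{t\mapsto\Omega e^{(A-\lambda I)t}x:\ x\in\mathcal U_\lambda\}$$
is closed under $\partial$. For $v\in\mathcal W$, write $v^\ell$ for its part at level $\ell$ and $v^{>\ell}$ for its part at higher levels. Set
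$$\mathcal W^\ell=\{v^\ell:\ v\in\mathcal W,\ v^{>\ell}=0\}.$$
This space is also closed under $\partial$. Its elements have degree less than $\kappa$, since $\partial^\kappa v=S_\lambda v$.

Let $\Pi^\ell$ be the orthogonal projection whose kernel consists of the constant elements of $\mathcal W^\ell$. If $u_0+tu_1\in\mathcal W^\ell$, then $\Pi^\ell u_1=0$, and $\Pi^\ell u_0$ is a well-defined linear function of $u_1$. So there is a matrix $\Gamma^\ell=\Pi^\ell\Gamma^\ell$ with $\Gamma^\ell u_1=\Pi^\ell u_0$. For $\kappa=1$, take $\Gamma^\ell=0$. Define
$$Y^\ell(s)=\Pi^\ell+q(s)\big((\Gamma^{\ell})^*-\Gamma^\ell\big). \tag{5}$$
Since $(\Gamma^{\ell})^*u_1=(\Gamma^{\ell})^*\Pi^\ell u_1=0$, the operator $Y^\ell(\lambda+\partial)$ annihilates $\mathcal W^\ell$.

It follows that $Y^\ell(\lambda+\partial)v^\ell$ depends only on $v^{>\ell}$, for $v\in\mathcal W$. By Lemma 2 it equals $-P^\ell(\partial)v^{>\ell}$ for some polynomial matrix $P^\ell$. Form the block upper triangular matrix with block rows
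$$\big[\,0\quad Y^\ell(s)\quad P^\ell(s-\lambda)\,\big],$$
and choose a filter $Y_C$ that agrees with this matrix at each $\lambda$. Then
$$Y_C(\partial)\,\Omega x=0\quad\text{along every trajectory that is unobservable from } C. \tag{6}$$

**The observer.** For small $\eta,\mu_C>0$, set
$$Z_C(s)=\big(q^\kappa+\eta s\,q^\nu\big)I+W+\mu_CY_C .$$
Then $\tilde Z_C=Z_C-\eta sI$ is a filter. Along plant trajectories, $Z_C(\partial)\Omega x=R_Cx$ for a constant real matrix $R_C$. By (4), (6) and $q^\nu(\partial)\Omega x=0$, this matrix vanishes on the unobservable subspace. A Luenberger observer for the locally observable part of the plant therefore gives agent $i$ a signal $\zeta_i$ with $\zeta_i-R_{C_i}x\to0$. The agent runs
$$\begin{aligned}\eta\dot w_i&=-\tilde Z_{C_i}[w_i]+\zeta_i+\sum_ja_{ij}(w_j-w_i),\\ \dot{\hat x}_i&=A\hat x_i+L_0(w_i-\Omega\hat x_i).\end{aligned} \tag{7}$$
Here $\tilde Z_{C_i}[\cdot]$ is the output of a Hurwitz realization, and $A-L_0\Omega$ is Hurwitz. This is a design with $r$ channels.

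Its stability rests on passivity after a frequency-dependent diagonal scaling, a device familiar from robust control (Doyle 1982). The point is that one scaling serves all sensors.

**Lemma 4.** *There are $\tau,\eta>0$ and invertible diagonal matrices $D(s)$, $s\in\mathcal H$, all independent of the sensor, such that each $C$ admits $\mu_C>0$ with*
$$\operatorname{He}\big(q^{1-\kappa}DZ_CD^{-1}\big)\succeq\tfrac14|q|^2I\qquad\text{on }\mathcal H. \tag{8}$$

**PROOF.** See Appendix B.

### 4.2 Lower bounds on the number of channels

The first obstruction holds even when the agents know more than Definition 1 allows.

**Theorem 1.** *Fix jointly detectable sensors $C_1,\dots,C_J$ and an integer $h\ge0$. Allow the matrices in (2) to depend on the isomorphism type of the agent's $h$-hop neighbourhood, including its sensors. Consider the networks with unit weights and all in- and out-degrees equal to four, in which $J$ agents carry these sensors and the others are blind. Suppose that a design with $r$ channels converges on all such undirected networks ($\kappa=2$), or on all such directed networks ($\kappa=1$). Then $A$ has no eigenvalue in $\mathbb C_+$, and*
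$$\kappa r\ge\sum_km_k(\lambda)\qquad\text{for every }\lambda\in\Lambda .$$

**PROOF.** See Appendix C.

The second obstruction accounts for the rounding of each block. Fix $\lambda\in\Lambda$ and write $g=g(\lambda)$. Take jointly detectable sensors $C_1,\dots,C_g$ such that $C_j$ vanishes on block $k$ whenever $k\neq j$. For example, let $\ker C_j$ be the sum of those blocks and their conjugates. Put $C_0=0$ and $a=1/(2g)$.

For rational $\epsilon\in(0,a]^g$, a *mixed network* is a complete graph with weights $1/N$ in which a fraction $\epsilon_k$ of the agents carries $C_k$. The remaining fraction $\epsilon_0=1-\sum_{k\ge1}\epsilon_k\ge1/2$ is blind. We choose $N$ so that every type occurs at least twice.

The coupling term is then $\bar w-w_i$, where $\bar w$ is the mean message. The difference between two agents of type $k$ evolves with matrix $F_k-B_kH_k$, which is therefore Hurwitz if the design converges. In the Laplace domain,
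$$w_i=T_k\bar w+U_ky_i,\qquad T_k(s)=H_k(sI-F_k+B_kH_k)^{-1}B_k, \tag{9}$$
and blind agents have $\hat x_i=V\bar w$. The filters $T_k,U_k,V$ do not depend on $\epsilon$. Set
$$T=\sum_{k=0}^g\epsilon_kT_k,\qquad f(s,\epsilon)=\det(I-T).$$
The characteristic polynomial of the network is $f$ times a product of Hurwitz polynomials.

Let $v_k(s)$ be the vector in block $k$ with coordinates $x_{k,l}=(s-\lambda)^{l-1}$, $1\le l\le m_k$. Motions in this block have the form $x=v_k(\partial)x_{k,1}$. The transfer function from $x_{k,1}$ to a blind agent's error in that coordinate is
$$e_k(s,\epsilon)=1-\epsilon_k\big[V(I-T)^{-1}U_kC_kv_k\big]_{k,1}. \tag{10}$$
Fix a product grid $\mathcal E\subset(a/2,a]^g$ with $r+1$ rational points on each axis.

**Lemma 5.** *Let $0\le\sigma\le a/2$. Suppose that a design converges on the mixed networks with $\epsilon\in(\sigma,a]^g$, and that $\|T_k(s)\|\le1/3$ for all $k$ and all $s\in\mathbb C_+$ with $|s|\ge\omega$. Fix $s\in\mathbb C_+$ with $|s|\le\omega$ and*
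$$\rho:=\frac{a(\operatorname{Re}s)^2}{32\,\omega^2}\ge\sigma .$$
*Then there are integers $j_k\ge0$ with $j_1+\dots+j_g\le r$ such that*
$$\max_{\epsilon\in\mathcal E}|e_k(s,\epsilon)|\ge c\,\rho^{j_k},\qquad k=1,\dots,g,$$
*where $c$ depends only on $g$, $r$ and the grid.*

**PROOF.** See Appendix D.

### 4.3 The minimal number of channels

**Theorem 2.** *A design with $r$ channels that is scale-free on undirected networks ($\kappa=2$), or on directed networks ($\kappa=1$), exists if and only if*

*(i) $A$ has no eigenvalue with positive real part, and*

*(ii) $r\ge r_\kappa(A)$.*

**PROOF.** *Necessity.* Theorem 1 gives (i), and it gives (ii) for $\kappa=1$. Let $\kappa=2$ and fix $\lambda\in\Lambda$. For $\epsilon\in\mathcal E$, the function $e_k(\cdot,\epsilon)$ is holomorphic at $\lambda$. Convergence forces it to annihilate $e^{\lambda t}t^l$ for every $l<m_k$, so
$$e_k(s,\epsilon)=O(|s-\lambda|^{m_k}).$$
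Apply Lemma 5 with $\sigma=0$, a fixed large $\omega$, and $s=\lambda+\theta$. For small $\theta>0$ we obtain $c\,\theta^{2j_k}\le c'\theta^{m_k}$, with constants independent of $\theta$. Once $\theta$ is small enough, this forces $2j_k\ge m_k$ for every $k$. Hence $r\ge\sum_kj_k\ge\sum_k\lceil m_k/2\rceil$.

*Sufficiency.* If $A$ is Hurwitz, use $\dot{\hat x}_i=A\hat x_i$. Otherwise use (7), with any surplus channels set to zero. We claim that
$$\mathcal Z(s)=\operatorname{diag}\big(Z_{C_i}(s)\big)+L\otimes I$$
is nonsingular for $\operatorname{Re}s\ge0$.

First let $s\in\mathcal H$ and $\mathcal Z(s)v=0$. Put $u_i=D(s)v_i$. Multiply block row $i$ by $\pi_iq^{1-\kappa}u_i^*D$, sum over $i$, and take real parts. By (8),
$$0\ge\tfrac14|q|^2\sum_i\pi_i\|u_i\|^2+\operatorname{Re}\Big(q^{1-\kappa}\sum_{i,j}\pi_ia_{ij}u_i^*(u_i-u_j)\Big).$$
For $\kappa=1$ the last term is nonnegative by Lemma 3. For $\kappa=2$ the double sum is real and nonnegative, and $\operatorname{Re}(1/q)>0$. In both cases $v=0$.

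Now let $s=\lambda\in\Lambda$. Ordered by levels, $\mathcal Z(\lambda)$ is block upper triangular, with diagonal blocks
$$\operatorname{diag}(\mu_{C_i}\Pi_i^\ell)+L\otimes I .$$
By Lemma 3, such a block can be singular only if some $u\ne0$ lies in $\ker\Pi_i^\ell$ for every $i$. In that case each agent has an unobservable state $x_i\in\mathcal X_\lambda$ whose message at level $\ell$ is $e^{\lambda t}u$. In every Jordan block with $m_k>\kappa\ell$, coordinate $1+\kappa\ell$ of $x_i$ is determined by $u$, and all later coordinates vanish. These determined coordinates are not all zero, since the padded entries of $u$ are zero. Thus $(A-\lambda I)^{\kappa\ell}x_i$ is an eigenvector of $A$ that does not depend on $i$. It is unobservable for every agent, which contradicts joint detectability. The claim follows.

By a Schur complement, the subsystem formed by the $w_i$ and their filters is Hurwitz. It is in cascade with Hurwitz local observers, so the whole interconnection is Hurwitz. With inputs $\zeta_i=R_{C_i}x$, the subsystem has the solution $w_i=\Omega x$, with all filters in steady state. Since $\zeta_i-R_{C_i}x\to0$, we get $w_i-\Omega x\to0$, and then $\hat x_i-x\to0$. ∎

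**Remark 1.** The factor two has a phase interpretation. Each integrator contributes a lag of $\pi/2$. A channel closed through a real positive Laplacian eigenvalue tolerates a lag of up to $\pi$. Directed graphs have eigenvalues with arguments close to $\pm\pi/2$, which leaves only $\pi/2$ per channel.

## 5 Distributed target state estimation

Following Jacinto et al. (2026), let the target position $p=x^{(0)}\in\mathbb R^K$ satisfy $\partial^Mp=0$, and write $x^{(m)}=\partial^mp$. The measurements are
$$y_i=\Psi_ip,\qquad 0\preceq\Psi_i\preceq I_K. \tag{11}$$
An agent at $p_i$ that measures the unit bearing $b_i$ has $\Psi_i=I-b_ib_i^\top$ and $y_i=\Psi_ip_i$. Bearings are constant, for instance, when the formation translates with the target. For constant $\Psi_i$, joint detectability means $\sum_i\Psi_i\succ0$. Set
$$\Phi=\operatorname{diag}(\Psi_1,\dots,\Psi_N)+L\otimes I_K .$$

### 5.1 Distributed target state observer design

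For this plant, a simpler observer attains the minimum. Its factored characteristic polynomial follows the idea of serial consensus (Hansson and Tegling 2023), with second-order factors in the undirected case.

Let $d=\lceil M/\kappa\rceil$, and choose $n_1,\dots,n_d\in\{1,\kappa\}$ with sum $M$. Define gains $k_{m,l}$ by the identity
$$\prod_{l=1}^d\big(s^{n_l}+\phi(s+1)^{n_l-1}\big)=s^M+\sum_{l=1}^d\frac{\phi^l}{(s+1)^{l-1}}\sum_{m=1}^Mk_{m,l}s^{M-m}. \tag{12}$$
This is possible because the coefficient of $\phi^l$ on the left has degree $M-l$. With $\hat p_i=\hat x_i^{(0)}$ and $\hat x_i^{(M)}=0$, agent $i$ runs
$$\begin{aligned}
\dot{\hat x}_i^{(m)}&=\hat x_i^{(m+1)}+\sum_{l=1}^dk_{m+1,l}\,\delta_{i,l},&&0\le m<M,\\
\delta_{i,1}&=y_i-\Psi_i\hat p_i-\sum_ja_{ij}(\hat p_i-\hat p_j),\\
\dot w_{i,l}&=-w_{i,l}+\delta_{i,l-1},&&2\le l\le d,\\
\delta_{i,l}&=\Psi_iw_{i,l}+\sum_ja_{ij}(w_{i,l}-w_{j,l}),&&2\le l\le d .
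\end{aligned} \tag{13}$$
It broadcasts the $d$ vectors $\hat p_i,w_{i,2},\dots,w_{i,d}$. For $d=1$, this is the observer of Jacinto et al. with unit gains.

**Theorem 3.** *For constant sensors (11), observer (13) converges on every undirected network if $\kappa=2$, and on every directed network if $\kappa=1$. Moreover, for each such graph and each $\sigma>0$ there is $\vartheta>0$ such that the error system is uniformly globally exponentially stable for all continuously differentiable sensors (11) with*
$$\frac1N\sum_i\Psi_i(t)\succeq\sigma I,\qquad\|\dot\Psi_i(t)\|\le\vartheta .$$

**PROOF.** Let $\tilde x_i=x-\hat x_i$. In stacked form, $\delta_1=\Phi\tilde x^{(0)}$ and $\delta_l=\Phi w_l$, even when the sensors vary. The errors and the $w_l$ therefore obey an unforced linear system with matrix $\mathcal A_0\otimes I+\mathcal A_1\otimes\Phi$, where $\mathcal A_0,\mathcal A_1$ are constant. The characteristic polynomial of $\mathcal A_0+\phi\mathcal A_1$ is $(s+1)^{d-1}$ times (12).

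By Lemma 3 and $\sum_i\Psi_i\succ0$, every eigenvalue $\phi$ of $\Phi$ has positive real part, so $s+\phi$ is Hurwitz. On undirected graphs $\phi$ is real, so $s^2+\phi s+\phi$ is Hurwitz too. Triangularizing $\Phi$ proves the first claim.

The second claim follows by the argument of Desoer (1969). The admissible frozen matrices form a compact Hurwitz family. The solutions of their Lyapunov equations are uniformly positive definite and bounded, with bounded derivatives in the $\Psi_i$. For small $\vartheta$, the resulting quadratic form decays exponentially. ∎

**Corollary 1.** *For constant sensors (11), the least number of channels of a scale-free design is $K\lceil M/2\rceil$ on undirected networks and $KM$ on directed networks.*

*If $K=3$ and each agent either measures a constant bearing or is blind, the least number is $3M$ on directed networks. On undirected networks it is $3M/2$ for even $M$, and either $(3M+1)/2$ or $(3M+3)/2$ for odd $M$.*

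**PROOF.** Theorem 3 gives the upper bounds. The necessity proof of Theorem 2 applies with the $K$ coordinate projections as sensors. For bearings, use Theorem 1 with two non-parallel bearings. ∎

### 5.2 The cost of broadcasting less

Below the threshold, a design must be tuned to the worst network it may meet. We now quantify what this costs on good networks.

Let $\mathcal N_\sigma$ be the set of undirected networks with constant sensors (11) and $\sigma I\preceq\Phi\preceq2I$. Call the networks in $\mathcal N_{\sigma_1}$, with $\sigma_1=1/(8K)$, *well excited*. If $\mathcal S(s)$ is the transfer matrix from $p$ to the stacked position errors, the *tracking gain* of a design is
$$\gamma=\sup_{\mathcal N_{\sigma_1}}\ \sup_{s\in\mathbb C_+}N^{-1/2}\,\|s^{-M}\mathcal S(s)\| .$$
This is the worst $L_2$ gain from a manoeuvre $\partial^Mp$ to the root-mean-square position error.

To rule out arbitrarily fast observers, say that a design has *bandwidth at most $\omega_0$* if $\|sT_\Psi(s)\|\le\omega_0$ on $\mathbb C_+$ for every sensor $\Psi$. Here $T_\Psi$ is the message-to-message transfer matrix in (9).

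**Theorem 4.** *Fix $K$, $M$ and $r\ge K$, and let $d=\lfloor r/K\rfloor$. Fix a sufficiently large $\omega_0$. Let $\gamma^*(\sigma)$ be the infimum of $\gamma$ over designs with $r$ channels and bandwidth at most $\omega_0$ that converge on all of $\mathcal N_\sigma$. These designs may depend on $\sigma$. As $\sigma\to0$,*
$$\gamma^*(\sigma)=\Theta\big(\sigma^{\,d-M/2}\big)\ \text{ if } d<M/2,\qquad \gamma^*(\sigma)=O(1)\ \text{ if } d\ge M/2 .$$

**PROOF.** See Appendix E.

In particular, for $M\ge3$, broadcasting a single vector costs a factor of order $\sigma^{1-M/2}$, whatever LTI processing is used within the bandwidth limit.

## 6 Numerical example

Consider a constant-acceleration target in three dimensions and an undirected network. With constant bearings, the observer of Jacinto et al. has characteristic factors
$$s^3+\phi(k_1s^2+k_2s+k_3).$$
For positive gains, these are Hurwitz exactly when $\phi>k_3/(k_1k_2)$. Their simulation gains $(10,3.7,0.5)$ give the threshold $1/74$.

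Take two agents whose bearings form an angle $\theta$. Testing $\Phi$ on a common displacement along the bisector gives $\lambda_{\min}(\Phi)\le\sin^2(\theta/2)$. That observer is therefore unstable for $0<\theta\le13^\circ$, whatever the coupling gain. Such formations lie outside the hypotheses of its stability theorem.

For $M=3$, the product (12) is $(s^2+\phi s+\phi)(s+\phi)$, and (13) becomes
$$\dot{\hat p}_i=\hat v_i+2\delta_{i,1}+\delta_{i,2},\qquad\dot{\hat v}_i=\hat a_i+\delta_{i,1}+2\delta_{i,2},\qquad\dot{\hat a}_i=\delta_{i,2}.$$
It broadcasts six signals and converges on every connected undirected graph, for all constant bearings that are not all parallel. Six signals also suffice for $M=4$, with gains $k_{\cdot,1}=(2,2,0,0)$ and $k_{\cdot,2}=(1,3,3,1)$.

## 7 Conclusion

For LTI observers on fixed networks, the message dimension needed to avoid network-dependent tuning is determined by the Jordan blocks of the plant on the imaginary axis. For integrator chains, broadcasting the position alone can be scale-free precisely when $M\le2$ on undirected networks and when $M=1$ on directed ones. The corresponding minimum for switching graphs or rapidly varying bearings is not determined here. A gap of one signal also remains for odd $M$ on undirected networks whose only sensors are three-dimensional bearings.

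## Appendix A. Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** The logarithm of the spectral radius of a holomorphic matrix function is subharmonic (Vesentini 1968). Apply this to $\exp(-X(s)^{1/\kappa})$, using the principal root. It shows that
$$u(s)=-\min_{z\in\operatorname{spec}X(s)}\operatorname{Re}z^{1/\kappa}$$
is subharmonic on $\mathbb C_+$. This function is negative, and it is at most $-1/2$ where $|s|=\omega$. The maximum principle on the half-disc gives $u(s)+\operatorname{Re}s/(2\omega)\le0$, which implies the claim. ∎

**Proof of Lemma 2.** Call the map $\varphi$. Since degrees in $\mathcal S$ are bounded, $(\varphi v)(0)=\sum_kP_k(\partial^kv)(0)$ for finitely many matrices $P_k$. Put $P(s)=\sum_kP_ks^k$. Applying this identity to $\partial^jv$ shows that $\varphi v$ and $P(\partial)v$ have the same derivatives at $0$. ∎

## Appendix B. Proof of Lemma 4

Take small disjoint discs around the points of $\Lambda$. In the disc around $\lambda$, let $D(s)$ multiply level $\ell$ by $|q(s)|^{-3\ell}$. Elsewhere let $D=I$. On the part of $\mathcal H$ outside the discs, $|q|$ is bounded below and every filter is bounded.

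Inside a disc, conjugation by $D$ multiplies block $(\ell,\ell')$ by $|q|^{3(\ell'-\ell)}$. Diagonal blocks are unchanged, and bounded blocks above the diagonal become $O(|q|^3)$. Remainders of order $|s-\lambda|^\nu$ also become $O(|q|^3)$, since levels are at most $n-1$. After multiplication by $q^{1-\kappa}$, both kinds of term are $O(|q|^2)$. We now bound the four terms of $Z_C$.

1. The term $q^\kappa I$ contributes $\operatorname{Re}q\ge|q|^2$, by (3).

2. For $\tau=1$, every entry of $q^{1-\kappa}DWD^{-1}$ is at most $c|q|^2$ in modulus on $\mathcal H$. Since $W$ is strictly upper triangular, the scaling by $\Delta$ multiplies each entry by at most $\tau$ when $\tau\le1$. Choose $\tau$ so that the norm is at most $|q|^2/4$.

3. For bounded $s$ we have $|sq^{\nu+1-\kappa}|\le c|q|^2$. At infinity, $sq^{\nu+1-\kappa}=s+O(1)$. Hence $\operatorname{Re}(sq^{\nu+1-\kappa})\ge-c|q|^2$ on $\mathcal H$. Choose $\eta\le1/(4c)$.

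4. By (5), $\operatorname{He}(q^{1-\kappa}Y^\ell)=\operatorname{Re}(q^{1-\kappa})\Pi^\ell\succeq0$. The estimates above then give $\operatorname{He}(q^{1-\kappa}DY_CD^{-1})\succeq-c_C|q|^2I$ on $\mathcal H$, for some $c_C>0$. Choose $\mu_C\le1/(4c_C)$.

Adding the four bounds gives (8). ∎

## Appendix C. Proof of Theorem 1

**Step 1: modes that avoid the sensors.** Consider the wrapped butterfly graph with vertices $(l,\beta)\in\mathbb Z_P\times\{0,1\}^{\mathbb Z_P}$. Join $(l,\beta)$ to $(l+1,\beta')$ when $\beta$ and $\beta'$ agree outside bit $l$. For $P\ge3$ this graph is connected and has degree four. Take $P$ large and place all sensors in layer $\lfloor P/2\rfloor$.

All agents far from that layer have the same $h$-hop neighbourhood, independently of $P$. They therefore use the same matrices $F,B,H,E$. Put
$$F(z)=F+4(z-1)BH,$$
and let $\mathcal P$ denote averaging over the four agents heard.

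We use localized eigenfunctions of the kind known for lamplighter graphs (Grigorchuk and Żuk 2001, Dicks and Schick 2002). For integers $0<k<p$, with $P$ large compared with $p$ and $h$, set
$$u(l,\beta)=\begin{cases}(-1)^{\beta_0+\beta_{p-1}}\sin(\pi kl/p),&0<l<p,\\0,&\text{otherwise.}\end{cases}$$
At layers $0$ and $p$, the two nonzero neighbouring values cancel. Between them the sine addition formula applies. Hence $\mathcal Pu=zu$ with $z=\cos(\pi k/p)$.

The states $\xi_i=u_i\xi$, with zero state outside the support of $u$, form an invariant subspace of the unforced network. Its dynamics matrix is $F(z)$. So $F(z)$ is Hurwitz for a dense set of $z\in[-1,1]$ that includes $0$.

For $\kappa=1$, use instead the vertices $(v,j)$, where $v$ is a butterfly vertex and $j\in\mathbb Z_Q$. Let $(v,j)$ hear $(v',j+1)$ for each neighbour $v'$ of $v$. For odd $Q$ this graph is strongly connected, because traversing an edge twice changes $j$ by two. For large $P$ and $Q$, the $h$-hop neighbourhoods far from the sensor layer do not depend on $P$ or $Q$. Multiplying $u$ by a character of $\mathbb Z_Q$ multiplies its eigenvalue by a $Q$-th root of unity. So $F(z)$ is Hurwitz for a dense subset of the unit disc that includes $0$.

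By continuity, $F(z)$ has no eigenvalue in $\mathbb C_+$ for $z\in[-1,1]$ if $\kappa=2$, and for $|z|\le1$ if $\kappa=1$.

**Step 2: multiplicities in $F(1)$.** With $T(s)=4H(sI-F(0))^{-1}B$,
$$\det(sI-F(z))=\det(sI-F(0))\det(I-zT(s)).$$
By Step 1, for $s\in\mathbb C_+$ the matrix $T(s)$ has no eigenvalue in $[1,\infty)$. If $\kappa=1$, it has none of modulus at least one. Thus $I-T(s)$ has spectrum in $\Sigma_\kappa$, and Lemma 1 gives
$$|\det(I-T(\lambda+\theta))|\ge c\,\theta^{\kappa r}$$
for imaginary $\lambda$ and small $\theta>0$. Every imaginary eigenvalue of $F(1)$ therefore has algebraic multiplicity at most $\kappa r$.

**Step 3: $F(1)$ contains the plant.** This is an internal model statement in the spirit of Wieland et al. (2011). It needs an argument here because steady-state messages may differ between agents.

Let $A_+$ be the restriction of $A$ to its spectral subspace for $\operatorname{Re}s\ge0$, and let $\iota$ be the inclusion of that subspace. Since the network is Hurwitz, a Sylvester equation gives steady states $\xi_i=X_ix$ on it. Far from the sensors,
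$$X_iA_+=[F(\mathcal P)X]_i,\qquad EX_i=\iota, \tag{14}$$
where the second equality follows from convergence.

The rows of $EF(z)^k$, $k\ge0$, generate a submodule of a finite free $\mathbb R[z]$-module. This submodule is free. Let the rows of $V(z)$ be a basis. There are polynomial matrices $\tilde F$, $\tilde E$ and finitely many $U_k$ with
$$V(z)F(z)=\tilde F(z)V(z),\qquad E=\tilde E(z)V(z),\qquad V(z)=\sum_kU_k(z)EF(z)^k .$$
These matrices do not depend on $P$. We may therefore take $P$ so large that the following finite calculations, made near layer $0$, involve only agents where (14) holds. First,
$$[V(\mathcal P)X]_i=\sum_kU_k(1)\,\iota A_+^k=:\tilde X$$
does not depend on $i$. The other two identities then give
$$\tilde XA_+=\tilde F(1)\tilde X,\qquad\tilde E(1)\tilde X=\iota .$$
So $\tilde X$ is injective, and $\det(sI-A_+)$ divides $\det(sI-\tilde F(1))$.

Since $V$ has full row rank over $\mathbb R(z)$, the polynomial $\det(sI-\tilde F(z))$ divides $\det(sI-F(z))$ over that field. Both are monic in $s$, so the quotient is polynomial in $z$, and we may set $z=1$. Hence $\det(sI-A_+)$ divides $\det(sI-F(1))$. Steps 1 and 2 now give both conclusions. ∎

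## Appendix D. Proof of Lemma 5

For rational $\epsilon\in(\sigma,a]^g$, the function $f(\cdot,\epsilon)$ has no zero in $\mathbb C_+$. Since $f\to1$ at infinity, Hurwitz's theorem on limits of holomorphic functions extends this to all $\epsilon\in[\sigma,a]^g$.

Fix $k$, and fix the other coordinates of $\epsilon$ at grid values. Let $Z_-$ and $Z_+$ be the values of $I-T$ at $\epsilon_k=\sigma$ and $\epsilon_k=a$, and put $X=Z_+^{-1}Z_-$. At $\epsilon_k=\sigma+t(a-\sigma)$,
$$f=\det Z_+\cdot\det\big((1-t)X+tI\big).$$
The roots are $t=z/(z-1)$, where $z\ne1$ is an eigenvalue of $X$. There is no root in $[0,1]$, so $X$ has spectrum in $\Sigma_2$ throughout $\mathbb C_+$. At points of modulus at least $\omega$,
$$\|X-I\|\le\|Z_+^{-1}\|\,a\,\|T_k-T_0\|\le\tfrac32\cdot\tfrac12\cdot\tfrac23=\tfrac12 .$$
At the given point $s$, Lemma 1 yields
$$|t|\ge\frac{|z|}{1+|z|}\ge\frac{(\operatorname{Re}s)^2}{8\omega^2}.$$
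Every root in $\epsilon_k$ therefore satisfies $|\epsilon_k-\sigma|\ge2\rho$, and so $|\epsilon_k|\ge\rho$. Write $f=\sum_jf_j\epsilon_k^j$, where the $f_j$ are polynomials in the other coordinates. At their grid values, Vieta's formulas give
$$|f_j|\le\binom rj\rho^{-j}|f_0|. \tag{15}$$

By (10) and the adjugate formula, both $f$ and $fe_k$ are polynomials in $\epsilon$ of total degree at most $r$. They coincide when $\epsilon_k=0$. Let $\|\cdot\|$ be the largest modulus of a coefficient. On such polynomials, this norm is equivalent to the maximum modulus on $\mathcal E$. Hence, at grid values of the other coordinates,
$$|f_0|\le c\|fe_k\|\le c'\|f\|\max_{\mathcal E}|e_k|. \tag{16}$$

Choose a monomial $\epsilon_1^{j_1}\cdots\epsilon_g^{j_g}$ whose coefficient in $f$ has modulus $\|f\|>0$. Then $\sum_kj_k\le r$. For each $k$, norm equivalence in the other coordinates gives a grid point at which $|f_{j_k}|\ge c\|f\|$. Combining this with (15) and (16) proves the lemma. ∎

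## Appendix E. Proof of Theorem 4

**Lower bound.** Use mixed networks with $\lambda=0$, $g=K$, and the coordinate projections as sensors. On coordinate $k$,
$$\Phi=I+J_k-\mathbf 1\mathbf 1^\top/N,$$
where $J_k$ projects onto the agents of type $k$. Its eigenvalues lie in $\{1,\,2,\,1\pm\sqrt{1-\epsilon_k}\}$, and hence in $[\epsilon_k/2,2]$. So mixed networks with $\epsilon\in(2\sigma,a]^K$ belong to $\mathcal N_\sigma$, and those with $\epsilon\in\mathcal E$ are well excited. At least half of the agents are blind, so
$$|e_k(s,\epsilon)|\le\sqrt2\,\gamma|s|^M\qquad(\epsilon\in\mathcal E).$$

For $\sigma\le a/64$, apply Lemma 5 with $2\sigma$ in place of $\sigma$, $\omega=3\omega_0$ and $s=24\omega_0\sqrt{\sigma/a}$. Then $\rho=2\sigma$. Some $j_k$ is at most $d$, which gives
$$\gamma\ge c\,\omega_0^{-M}\sigma^{d-M/2}.$$

**Upper bound.** We use a cascade in which each stage tracks the residual of the previous one, as in Tukey's twicing (Tukey 1977). Suppose that $d<M/2$. With $w_{i,0}=0$, let
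$$w_{i,l}=w_{i,l-1}+g_l(s)\Big[y_i-\Psi_iw_{i,l}+\sum_ja_{ij}(w_{j,l}-w_{i,l})\Big],\qquad l=1,\dots,d,$$
using minimal realizations of the scalar functions $g_l$ below. The position estimate is $w_{i,d}$, and a local Luenberger observer driven by it supplies the derivatives. Set
$$m=M-2d+2\ge3,\qquad\beta=\sqrt\sigma,\qquad\alpha=\frac\beta{3m},\qquad\psi=\Big(\frac s{s+\alpha}\Big)^{m-1},$$
$$g_l=\frac{s+1}{s^2}\quad(l<d),\qquad g_d=\frac{s+1}{s(s+\beta)\psi}.$$
Then $\mathcal S=\prod_l(I+g_l\Phi)^{-1}(\mathbf 1\otimes I_K)$. For each eigenvalue $\phi\ge\sigma$ of $\Phi$, the first $d-1$ stages are stable. The last has characteristic polynomial $(s+\alpha)^{m-1}\chi$, where
$$\chi=s(s+\beta)\psi+\phi(s+1).$$

For $\operatorname{Re}s\ge0$ we have $|\psi|\le1$ and $|s||1-\psi|\le\beta/3$. There are two cases.

- If $|s|\le\beta/2$, then $|\chi|\ge\phi-3\sigma/4>0$.
- If $|s|\ge\beta/2$, then $|(s+\beta)(1-\psi)|\le\beta$, so $\operatorname{Re}(\chi/s)\ge\phi$.

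The last stage is therefore stable. Since $\mathcal S=O(s^M)$ at the origin, the design converges on $\mathcal N_\sigma$.

Now let $\phi\in[\sigma_1,2]$ and $\beta\le\sigma_1/2$. For $|s|\le\sigma_1/4$ we have $|\chi|\ge\sigma_1/2$. For larger $|s|$ we have both $|\chi|\ge\sigma_1|s|$ and $|\chi-s^2|\le3|s|+2$. Hence $|\chi|\ge c(1+|s|)^2$ on $\operatorname{Re}s\ge0$, uniformly in $\sigma$ and $\phi$. The same bound holds for $s^2+\phi(s+1)$. Therefore
$$\gamma\le c\sup_{s\in\mathbb C_+}\frac{|s+\beta|}{|s+\alpha|^{m-1}}\le c\,\frac\beta\alpha\,\alpha^{2-m}=c'\sigma^{d-M/2}.$$

For the bandwidth, $T_\Psi$ is obtained from the same cascade with $\Phi$ replaced by $I+\Psi$, whose eigenvalues lie in $[1,2]$. For these eigenvalues,
$$|(1+\phi g_l)^{-1}|\le c,\qquad|g_l(1+\phi g_l)^{-1}|\le\frac c{1+|s|}.$$
So $\|sT_\Psi\|$ is bounded independently of $\sigma$ and $\Psi$.

If $d\ge M/2$, use $\lceil M/2\rceil$ stages, all with $g_l=(s+1)/s^2$. This design does not depend on $\sigma$, and the same estimates give finite gain and bandwidth. ∎
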